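# Minimax Regret of Denoising without Channel Knowledge in Singular Analytic Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Manton and Zhu showed that, in smooth families, the total self-information regret of a mixture denoiser converges to half the logarithm of a ratio of Fisher information determinants. This holds at a fixed parameter and requires the noisy signal to have nonsingular Fisher information. We determine the best worst-case regret of any denoiser without that requirement. We consider i.i.d. families on a $d$-dimensional compact polytope whose joint law is regular and whose noisy marginal is described by an analytic map. For these families the mixture is minimax up to an additive constant, and the minimax regret at length $T$ is $\frac{d-\lambda}{2}\log T+O(\log\log T)$. The number $\lambda$ is rational and lies between the complex and the real log canonical threshold of the map. The real threshold controls the regret at fixed parameters, but for nondegenerate homogeneous maps $\lambda$ equals the complex one. For $k$ binary users with unknown gains in Gaussian noise, and $k$ a perfect square, the minimax coefficient of $\log T$ is $\frac14\big(k+(\sqrt k-1)^2\big)$, although the mixture's coefficient is at most $k/4$ at every fixed parameter.

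## I. Introduction

A denoiser that does not know the channel must learn it from the signal it is asked to clean. A typical case is a receiver that hears several transmitters at once, with unknown gains and no pilot symbols. Frey, Manton and Zhu [1] treat such problems by mixing over a family of joint laws of the noiseless signal $X$ and the noisy signal $\tilde X$. Their *consistency condition* asks that the noisy marginal determine the joint law. Under the self-information loss, they show that the total regret tends to zero for countable families satisfying this condition [1, Theorem 2]. For smooth families it tends to

$$\frac12\log\frac{\det I_{X,\tilde X}(\theta)}{\det I_{\tilde X}(\theta)},\tag{1}$$

where $I$ denotes Fisher information [1, Theorem 3]. Both limits are taken at a fixed parameter $\theta$. Consistency does not keep the denominator in (1) away from zero. For the receiver above, it vanishes whenever two gains coincide.

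This paper asks: *how small can a denoising strategy make the total self-information regret for all parameters simultaneously?* For $k$ binary users in Gaussian noise, with ordered gains in $[0,1]$, the answer at sequence length $T$ is

$$\kappa_k\log T+O(\log\log T),\qquad \kappa_k=\frac k4+\max_{j\in\{1,\dots,k\}}\frac{(j-1)(k-j)}{4j}.\tag{2}$$

At every fixed parameter, singular or not, the mixture has regret at most $\frac k4\log T+O(1)$. So for $k\ge3$ the minimax coefficient exceeds every fixed-parameter coefficient, and the ratio of $\kappa_k$ to $k/4$ tends to two. We derive (2) from a general theorem that compares the minimax regret with the singularities of the model at complex parameter values.

### A. Prior Work

*a) Denoising and latent variables:* Universal discrete denoising was introduced for known channels in [2]. A minimax theory of the per-symbol loss under channel uncertainty appears in [3]. The self-information regret of [1] also occurs in Yamazaki's work on latent variable estimation. He obtained (1) for regular models [4]. For singular analytic models he showed that the Bayes mixture's regret at a fixed parameter has a $\log T$ term whose coefficient is a difference of real log canonical thresholds [5]. That result, which builds on Watanabe's theory [6], is the closest to ours. It does not address uniformity in the parameter or lower bounds for arbitrary strategies.

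*b) Uniform statistical bounds:* Our reduction of regret to a volume uses the mutual information bounds of Haussler and Opper [7]. Heinrich and Kahn [8] showed that pointwise and uniform rates differ for estimating finite mixtures, and Section V uses moment matching as in that literature. An optimization over an integer near $\sqrt k$ also appears in the real thresholds of neural networks [9].

*c) Real and complex singularity exponents:* Real singularity exponents can drop under small perturbations [10], whereas complex ones are lower semicontinuous [11]. For a fixed function, the real threshold is at least the complex one [12]. Glazer, Hendel and Sodin [13, Theorem 1.11] deduce integrability of real pushforward densities from complex singularity conditions on polynomial maps. This corresponds to the case of our volume bound in which the threshold equals the dimension of the target. Volumes in subanalytic families are described in [14]. Our geometric argument combines standard tools from this area. To our knowledge, its conclusions about minimax regret are new.

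### B. Contributions and Outline

All results concern the self-information loss and the families of Definition 1.

- Section II determines the minimax regret up to an additive constant, in terms of a volume, and shows that the mixture of [1] attains it.
- Section III shows that the coefficient of $\log T$ exists, is rational, and lies between the values given by the real and complex thresholds. It gives conditions under which the complex value is exact.
- Section IV computes the coefficient for a Gaussian and a finite-alphabet channel, both of which satisfy the consistency condition.
- Section V shows that every plug-in strategy has polynomially large worst-case regret on the Gaussian channel.

The longer proofs are in the appendix.

### C. Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\operatorname{vol}$ is Lebesgue measure, and $B(\theta,\rho)$ is a closed ball. We write $D$ for Kullback–Leibler divergence and $A(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ for the Bhattacharyya coefficient. Positive constants $c,C$ may change from line to line. They may depend on the family and the mixing density, but not on $T$ or $\varepsilon$. Dependence on a varying parameter $\theta$ is shown by a subscript.

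## II. Minimax Denoising of i.i.d. Sequences

**Problem 1** *(Minimax denoising).* Let $\Theta\subset\mathbb R^d$ be a compact convex polytope with nonempty interior. For $\theta\in\Theta$, let $P_\theta$ be a law of $(X,\tilde X)$, where $X$ has a countable alphabet and $\tilde X$ takes values in a standard Borel space. Write $\tilde P_\theta$ for the law of $\tilde X$.

Pairs $(X_t,\tilde X_t)$, $t\le T$, are drawn i.i.d. from $P_\theta$. A strategy $Q$ observes $\tilde X^T$ and outputs a p.m.f. $Q(\cdot\,|\tilde X^T)$ for $X^T$. Its total regret and the minimax regret are

$$R_T(\theta,Q)=\mathbb E_\theta\log\frac{P_\theta^T(X^T|\tilde X^T)}{Q(X^T|\tilde X^T)},\qquad R_T^*=\inf_Q\sup_{\theta\in\Theta}R_T(\theta,Q).$$

Fix a probability measure $w$ on $\Theta$ whose density is bounded above and below by positive constants. The mixture strategy $Q^w$ of [1] is the conditional law of $X^T$ given $\tilde X^T$ under $\int P_\theta^T\,w(d\theta)$.

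**Definition 1** *(Analytic family).* Let $f$ be a nonconstant real-analytic map from a connected neighborhood of $\Theta$ to $\mathbb R^m$. The family is *analytic with observation map $f$* if the following hold for all $\theta,\theta'\in\Theta$.

1. The joint law is regular:
$$1-A(P_\theta,P_{\theta'})\ge c|\theta-\theta'|^2,\qquad D(P_\theta\|P_{\theta'})\le C|\theta-\theta'|^2 .$$
2. There is a vector statistic $\varphi(\tilde X)$, each of whose moments is bounded uniformly in $\theta$, such that
$$|\mathbb E_\theta\varphi-\mathbb E_{\theta'}\varphi|\ge c|f(\theta)-f(\theta')|,\qquad D(\tilde P_\theta\|\tilde P_{\theta'})\le C|f(\theta)-f(\theta')|^2 .$$

For such a family, the consistency condition says that $f$ is injective on $\Theta$. Our general theorems do not need it.

As an illustration, take finite alphabets and an injective analytic family of joint p.m.f.s with fixed support, nonsingular $I_{X,\tilde X}$ and nonconstant noisy marginal. Definition 1 then holds with $f(\theta)=\tilde P_\theta$ and $\varphi$ the vector of indicators. In this case the derivative $f'$ and the matrix $I_{\tilde X}$ have the same kernel.

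Define

$$S(\theta,\varepsilon)=\{\theta'\in\Theta:|f(\theta')-f(\theta)|\le\varepsilon\},\qquad V(\varepsilon)=\sup_{\theta\in\Theta}\operatorname{vol}S(\theta,\varepsilon).$$

**Theorem 1** *(Minimax regret up to a constant).* For every analytic family and all $T\ge1$,

$$\log\!\big(T^{d/2}V(T^{-1/2})\big)-C\le R_T^*\le\sup_\theta R_T(\theta,Q^w)\le\log\!\big(T^{d/2}V(T^{-1/2})\big)+C .$$

The noisy signal locates the parameter only up to a set $S(\theta,T^{-1/2})$, while the pair of signals locates it up to a ball of radius $T^{-1/2}$. The minimax regret is the logarithm of the largest ratio of these volumes. The upper bound comes from the following estimate. Both results are proved in Appendix A.

**Lemma 1.** For every analytic family, integer $n\ge1$, and all $\theta$ and $T$,

$$R_T(\theta,Q^w)\le\frac d2\log T+\log\int_\Theta\big(1+\sqrt T\,|f(\theta')-f(\theta)|\big)^{-n}d\theta'+C_n .$$

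We use two elementary facts repeatedly. By convexity,

$$\operatorname{vol}\big(\Theta\cap B(\theta,\rho)\big)\ge c\rho^d\qquad(\theta\in\Theta,\ 0<\rho\le1).\tag{3}$$

Also, if $E\subseteq\Theta$ is measurable and $f(E)$ can be covered by $L$ sets of diameter at most $\varepsilon$, then

$$\operatorname{vol}E\le L\,V(\varepsilon).\tag{4}$$

**Corollary 1** *(Necessity of nonsingularity).* For an analytic family, let $r=\max_{\theta\in\Theta}\dim\ker f'(\theta)$. Then

$$\frac r4\log T-C\le R_T^*\le\frac r2\log T+C .$$

*Proof.* Near each point of $\Theta$, some $d-r$ components of $f$ form part of a coordinate system. Compactness gives $V(\varepsilon)\le C\varepsilon^{d-r}$.

Now let $\theta$ attain $r$. By Taylor's theorem, $f$ maps $\Theta\cap B(\theta,\sqrt\varepsilon)$ into the $C\varepsilon$-neighborhood of a $(d-r)$-dimensional disc of radius $C\sqrt\varepsilon$. Hence (3) and (4) give $V(\varepsilon)\ge c\varepsilon^{d-r/2}$. Apply Theorem 1. ∎

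So uniformly bounded regret is possible exactly when $f'$ has rank $d$ throughout $\Theta$.

**Remark 1** *(Countable families).* We have $R_T(\theta,Q)=D(P_\theta^T\|\tilde P_\theta^T\otimes Q)$, and both arguments are continuous in $\theta$ in total variation. Thus $R_T(\cdot,Q)$ is lower semicontinuous, and its supremum over a dense subset equals its supremum over $\Theta$. All our lower bounds therefore hold for countable dense subfamilies. Under consistency, these are families on which [1, Theorem 2] gives vanishing total regret at every parameter.

## III. The Coefficient of $\log T$

### A. Real and complex thresholds

The map $f$ extends holomorphically to a neighborhood of $\Theta$ in $\mathbb C^d$.

**Definition 2** *(Log canonical thresholds).* For $\theta\in\Theta$, let

$$\lambda_{\mathbb R}(\theta)=\sup\Big\{s\ge0:\int_\Theta|f(\theta')-f(\theta)|^{-s}d\theta'<\infty\Big\},$$

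$$\lambda_{\mathbb C}(\theta)=\sup\big\{s\ge0:|f(z)-f(\theta)|^{-2s}\text{ is integrable near }z=\theta\text{ in }\mathbb C^d\big\}.$$

Let $\lambda_{\mathbb R}$ and $\lambda_{\mathbb C}$ be the infima of these functions over $\Theta$.

The number $\lambda_{\mathbb R}(\theta)/2$ is the learning coefficient of the noisy model [6]. Since $(1+x)^{-n}\le x^{-s}$ for $0\le s\le n$, Lemma 1 gives

$$\limsup_{T\to\infty}\frac{R_T(\theta,Q^w)}{\log T}\le\frac{d-\lambda_{\mathbb R}(\theta)}2\le\frac{d-\lambda_{\mathbb R}}2\qquad\text{for each fixed }\theta,\tag{5}$$

in agreement with [5].

**Theorem 2** *(Growth of the minimax regret).* For every analytic family there is a rational number $\lambda$ with $\lambda_{\mathbb C}\le\lambda\le\lambda_{\mathbb R}$ such that, for $T\ge3$,

$$\frac{d-\lambda}2\log T-C\le R_T^*\le\frac{d-\lambda}2\log T+(d-1)\log\log T+C .$$

Appendix B contains the proof, whose idea is as follows. The hardest parameter moves with $T$, and it can be chosen to move along an analytic arc. Real integrals need not stay bounded along that arc, but complex ones do. We therefore treat the position on the arc as an extra variable, prove integrability in $\mathbb C^{d+1}$, and only then return to real variables.

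### B. When the complex threshold is exact

Discard any constant components of $f$. Fix $\theta_0\in\Theta$ and write

$$f_i(\theta_0+z)=f_i(\theta_0)+g_i(z)+O(|z|^{e_i+1}),\tag{6}$$

where $g_i$ is a nonzero homogeneous polynomial of degree $e_i$. Order the components so that $1\le e_1\le\dots\le e_m$, and put

$$a=\min_{0\le\tau\le1}\Big(d\tau+\sum_{i=1}^m(1-e_i\tau)^+\Big).\tag{7}$$

Call $f$ *nondegenerate at $\theta_0$* if, for every $j\le m$, the gradients of $g_1,\dots,g_j$ are linearly independent at each common zero of $g_1,\dots,g_j$ in $\mathbb C^d\setminus\{0\}$. By Bertini's theorem, this holds for generic forms of the given degrees.

**Theorem 3** *(Exactness of the complex threshold).* Consider an analytic family with expansion (6).

1. We always have $\lambda\le a$.
2. If $f$ is nondegenerate at $\theta_0$, then $\lambda_{\mathbb C}(\theta_0)\ge a$. For every $\delta>0$, the family restricted to a small enough cube around $\theta_0$ satisfies $a-\delta\le\lambda_{\mathbb C}\le\lambda\le a$.
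3. If $f$ is nondegenerate at $\theta_0$ and the remainders in (6) vanish, then $\lambda=\lambda_{\mathbb C}=a$ on all of $\Theta$.

The proof is in Appendix C. Nondegeneracy cannot be dropped from Item 3. For $f(\theta)=(\theta_1^2+\theta_2^2+\theta_3^2)^2$ on $[-1,1]^3$, one has $\lambda=3/4$ and $\lambda_{\mathbb C}=1/2$.

## IV. Examples: Superposed Signals with Unknown Gains

### A. Gaussian noise

**Example 1.** Let $X$ be uniform on $\{-1,1\}^k$, and let $\tilde X=\theta\cdot X+Z$ with $Z$ independent and standard normal. The unknown gains lie in $\Theta=\{1\ge\theta_1\ge\dots\ge\theta_k\ge0\}$.

**Theorem 4** *(Gaussian multiple access).* Example 1 satisfies the consistency condition. With $\kappa_k$ as in (2) and $T\ge3$,

$$\kappa_k\log T-C\le R_T^*\le\kappa_k\log T+(k-1)\log\log T+C .$$

On the other hand, $R_T(\theta,Q^w)\le\frac k4\log T+C_\theta$ for every $\theta\in\Theta$.

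For instance, $\kappa_3=7/8$, $\kappa_4=5/4$ and $\kappa_9=13/4$. In general $\kappa_k=\frac12(k-\sqrt k)+O(1)$.

*Proof.* Let $f_i(\theta)=\sum_l\theta_l^{2i}$ for $i=1,\dots,k$. By Newton's identities, $f:\mathbb C^k\to\mathbb C^k$ is proper and surjective, and its fibers are the orbits under permutations and sign changes. In particular, $f$ is injective on $\Theta$.

*Step 1: the family is analytic with observation map $f$.* We have

$$D(P_\theta\|P_{\theta'})=\tfrac12|\theta-\theta'|^2,\qquad A(P_\theta,P_{\theta'})=\mathbb E\exp\!\big(-\tfrac18((\theta-\theta')\cdot X)^2\big).$$

The exponent is bounded, so Item 1 of Definition 1 holds.

Take $\varphi(y)=(y,y^2,\dots,y^{2k})$. The cumulant of order $2i$ of $\tilde X$ is $b_if_i(\theta)+\mathbb 1_{i=1}$. Here $b_i$ is the derivative of order $2i$ of $\log\cosh$ at zero, which is a nonzero multiple of the Bernoulli number $B_{2i}\ne0$. Cumulants are polynomials in the moments, and the moments stay bounded. This gives the first inequality of Item 2.

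For the second inequality, the density of $\tilde X$ relative to the standard normal law is

$$L_\theta(y)=\mathbb E\big[\cosh(y\,\theta\cdot X)\,e^{-(\theta\cdot X)^2/2}\big]\ge e^{-k^2/2}\qquad(\theta\in\Theta).$$

For fixed $y$, this expression is entire in $\theta$ and constant on the fibers of $f$. Hence $L_\theta(y)=G_y(f(\theta))$ with $G_y$ continuous on $\mathbb C^k$. The function $G_y$ is holomorphic off the hypersurface of critical values of $f$, so it is entire by Riemann's extension theorem.

Because $f$ is proper, $|G_y|\le Ce^{C|y|}$ on any fixed ball. Cauchy's estimates give

$$|L_\theta(y)-L_{\theta'}(y)|\le Ce^{C|y|}\,|f(\theta)-f(\theta')|\qquad(\theta,\theta'\in\Theta).$$

Bounding divergence by $\chi^2$-divergence,

$$D(\tilde P_\theta\|\tilde P_{\theta'})\le\mathbb E\frac{(L_\theta(Z)-L_{\theta'}(Z))^2}{L_{\theta'}(Z)}\le C|f(\theta)-f(\theta')|^2 .$$

*Step 2: $f$ is nondegenerate at $0$.* Suppose $z\ne0$ and $f_1(z)=\dots=f_j(z)=0$. Let $\xi_1,\dots,\xi_h$ be the distinct nonzero values among the $z_l^2$, with multiplicities $n_1,\dots,n_h$. Then $\sum_qn_q\xi_q^i=0$ for $1\le i\le j$.

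If $h\le j$, the invertibility of the Vandermonde matrix forces all $n_q=0$, which is impossible. So $h>j$. The Jacobian $(2i\,z_l^{2i-1})_{i\le j,\,l\le k}$ therefore has an invertible $j\times j$ submatrix, again of Vandermonde type.

*Step 3: the minimax coefficient.* Item 3 of Theorem 3 applies with $d=k$ and $e_i=2i$. The function in (7) is piecewise linear, with value $k$ at both endpoints and breakpoints $\tau=1/(2j)$. Therefore

$$\lambda=\min_{j\in\{1,\dots,k\}}\Big(\frac k{2j}+\frac{j-1}2\Big),\qquad\frac{k-\lambda}2=\kappa_k .$$

Theorem 2 gives the bounds on $R_T^*$.

*Step 4: fixed parameters.* Fix $\theta$ and let $q(x)=x^2\prod_b(x^2-b^2)^2$, where $b$ runs over the distinct nonzero coordinates of $\theta$. This polynomial is nonnegative and has a zero of order exactly two at every $\theta_l$. The sum $\sum_lq(\theta_l')$ is a polynomial in $f(\theta')$ and vanishes at $\theta'=\theta$. Hence

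$$|f(\theta')-f(\theta)|\ge c_\theta|\theta'-\theta|^2\tag{8}$$

for $\theta'$ near $\theta$. Injectivity and compactness extend (8) to all $\theta'\in\Theta$. The integral in Lemma 1 with $n=k$ is then at most $C_\theta T^{-k/4}$. ∎

The lower bound is attained at gains of size at most $T^{-1/(4j)}$, with $j$ near $\sqrt k$. At that scale the noisy signal resolves only the first $j-1$ even power sums of the gains.

**Remark 2** *(The factor two is sharp).* Suppose that the maximum $r$ in Corollary 1 is attained at an interior point $\theta$. Taylor's theorem gives $\operatorname{vol}S(\theta,\varepsilon)\ge c\varepsilon^{d-r/2}$, so $\lambda_{\mathbb R}\le d-r/2$. Together with Corollary 1, this yields

$$d-\lambda\le r\le2(d-\lambda_{\mathbb R}).$$

For such families, the minimax coefficient is at most twice the right-hand side of (5). If we replace $\Theta$ by $[-1,1]^k$ in Example 1, giving up consistency, the origin becomes such an interior point. By symmetry $\lambda$ is unchanged, and $\lambda_{\mathbb R}=k/2$. Since $\kappa_k/(k/4)\to2$, the factor two cannot be lowered.

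### B. A counting channel

The same separation occurs with finite alphabets.

**Example 2.** Let $X$ be uniform on $\{0,1\}^k$, indicating which of $k$ sources are active. An active source $l$ is detected with probability $\theta_l$, independently of the others, and $\tilde X$ is the number of detections. Let $\Theta=\{\frac34\ge\theta_1\ge\dots\ge\theta_k\ge\frac14\}$.

**Theorem 5** *(Counting channel).* Example 2 satisfies the consistency condition, and

$$R_T^*=\Big(\max_{j\in\{1,\dots,k\}}\frac{(j-1)(2k-j)}{4j}\Big)\log T+O(\log\log T).$$

On the other hand, $R_T(\theta,Q^w)\le\frac{k-1}4\log T+C_\theta$ for every $\theta\in\Theta$. The first coefficient is strictly larger when $k\ge4$.

*Proof.* The joint and noisy p.m.f.s are polynomial in $\theta$ and bounded below on fixed supports. So $D$ and $1-A$ are comparable to squared Euclidean distances between p.m.f.s. The event that only source $l$ is active and is detected has probability $2^{-k}\theta_l$. This gives Item 1 of Definition 1.

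Let $f_i(\theta)=\sum_l(\theta_l-\frac12)^i$ for $i=1,\dots,k$. The generating function of $\tilde X$ is $\prod_l(1+\theta_l(x-1)/2)$. By Newton's identities, $\tilde P_\theta$ and $f(\theta)$ are polynomial functions of each other, and $f$ is injective on $\Theta$. Item 2 follows with $\varphi$ the vector of indicators.

Step 2 above, applied to the $z_l$ in place of their squares, proves nondegeneracy at $(\frac12,\dots,\frac12)$. Theorem 3 with $e_i=i$ gives $\lambda=\min_j\big(\frac kj+\frac{j-1}2\big)$. Theorem 2 then gives the formula for $R_T^*$.

Step 4 with $q(x)=\prod_b(x-b)^2$ gives (8) again. Using also the linear component $f_1$,

$$|f(\theta')-f(\theta)|\ge c_\theta\Big(\Big|\sum_l(\theta_l'-\theta_l)\Big|+|\theta'-\theta|^2\Big).$$

The integral in Lemma 1 with $n=k+1$ is therefore at most $C_\theta T^{-(k+1)/4}$. Finally, $j=3$ gives the value $(2k-3)/6$, which exceeds $(k-1)/4$ for $k\ge4$. ∎

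## V. The Plug-in Approach

An example in [1] shows that plugging in the maximum likelihood parameter can fail under the classification loss. Under the self-information loss in Example 1, no choice of estimator comes close to the minimax regret.

Call $Q$ a *product strategy* if $Q(x^T|\tilde x^T)=\prod_tq_t(x_t|\tilde x^T)$. Every plug-in strategy has this form.

**Theorem 6** *(Product strategies).* In Example 1, every product strategy satisfies $\sup_\theta R_T(\theta,Q)\ge cT^{1-1/(2k)}$, with $c$ depending only on $k$.

*Proof.* Fix $1>u_1>\dots>u_k>0$. Adding a small nonzero constant to $\prod_l(x-u_l^2)$ gives a polynomial $\prod_l(x-u_l'^2)$ with $u'\in\Theta$ and $u'\ne u$. By Newton's identities, $f_i(u)=f_i(u')$ for $i<k$.

Put $\theta=\rho u$ and $\theta'=\rho u'$, where $\rho=c_0T^{-1/(4k)}$. Then $TD(\tilde P_\theta\|\tilde P_{\theta'})\le Cc_0^{4k}$. For small $c_0$, Pinsker's inequality shows that the measure $\nu=\min(\tilde P_\theta^T,\tilde P_{\theta'}^T)$ has mass at least $1/2$. The event $E_t=\{\frac1{10}\le|\tilde X_t|\le k+2\}$ has probability at least $3/4$ under $\tilde P_\theta^T$. Hence $\nu(E_t)\ge1/4$.

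For $|y|\le k+2$, all posterior probabilities are bounded below, and

$$\log\frac{P_\theta(x|y)}{P_\theta(-x|y)}=2y\,\theta\cdot x .$$

Choose $x$ to have the signs of $\theta-\theta'$. It follows that on $E_t$ the posteriors $p=P_\theta(\cdot|\tilde X_t)$ and $p'=P_{\theta'}(\cdot|\tilde X_t)$ satisfy $\|p-p'\|_1\ge c\rho$. By Pinsker's inequality,

$$D(p\|q_t)+D(p'\|q_t)\ge\tfrac14\|p-p'\|_1^2\ge c\rho^2\qquad\text{on }E_t .$$

The regret of a product strategy is the sum over $t$ of the expected single-letter divergences. Thus

$$R_T(\theta,Q)+R_T(\theta',Q)\ge\sum_{t=1}^Tc\rho^2\,\nu(E_t)\ge cT^{1-1/(2k)} .\qquad∎$$

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $M=\int P_{\theta'}^T\,w(d\theta')$, with noisy marginal $\tilde M$. By the chain rule, as in [1, Theorem 1],

$$R_T(\theta,Q^w)=D(P_\theta^T\|M)-D(\tilde P_\theta^T\|\tilde M).$$

Let $E=\Theta\cap B(\theta,T^{-1/2})$. Keep only the part of $M$ that comes from $E$, and use convexity of divergence and (3). This gives

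$$D(P_\theta^T\|M)\le\log\frac1{w(E)}+\sup_{\theta'\in E}TD(P_\theta\|P_{\theta'})\le\frac d2\log T+C .\tag{9}$$

For the second divergence, put

$$Z_\theta=\sqrt T\,\Big|\frac1T\sum_t\varphi(\tilde X_t)-\mathbb E_\theta\varphi\Big| .$$

Expanding an even power of this centered sum shows that $\mathbb E_\theta(1+Z_\theta)^n\le C_n$, uniformly in $\theta$ and $T$. Apply the inequality $D(\mu\|\nu)\ge\mathbb E_\mu h-\log\mathbb E_\nu e^h$ with $h=-n\log(1+Z_\theta)$:

$$D(\tilde P_\theta^T\|\tilde M)\ge-C_n-\log\int\mathbb E_{\theta'}(1+Z_\theta)^{-n}\,w(d\theta').\tag{10}$$

By the triangle inequality and Definition 1,

$$1+c\sqrt T\,|f(\theta')-f(\theta)|\le(1+Z_\theta)(1+Z_{\theta'}).$$

Hence $\mathbb E_{\theta'}(1+Z_\theta)^{-n}\le C_n(1+\sqrt T|f(\theta')-f(\theta)|)^{-n}$. Substitute this into (10), use the upper bound on the density of $w$, and subtract from (9). ∎

*Proof of Theorem 1.* Put $\varepsilon=T^{-1/2}$. By (4), $\operatorname{vol}S(\theta,2^j\varepsilon)\le C2^{jm}V(\varepsilon)$ for $j\ge0$. With $n=m+1$, the integral in Lemma 1 is therefore at most

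$$C\sum_{j\ge0}2^{-j(m+1)}\,2^{jm}\,V(\varepsilon)\le CV(\varepsilon).$$

This proves the upper bound.

For the lower bound, choose $S=S(\theta_*,\varepsilon)$ with $\operatorname{vol}S\ge V(\varepsilon)/2>0$. Draw $\theta$ from the uniform law $\pi$ on $S$. The average regret is minimized by the posterior of $X^T$, so every strategy satisfies

$$\int R_T(\theta,Q)\,\pi(d\theta)\ge I(\theta;X^T|\tilde X^T)=I(\theta;X^T,\tilde X^T)-I(\theta;\tilde X^T).\tag{11}$$

The last term is at most $\sup_{\theta\in S}TD(\tilde P_\theta\|\tilde P_{\theta_*})\le C$.

For the other term we follow [7]. Let $W=(X^T,\tilde X^T)$, and let $p_\theta$ be densities of the mutually absolutely continuous laws $P_\theta^T$. Given $W$, the function

$$\theta\mapsto\frac{\sqrt{p_\theta(W)}}{\int\sqrt{p_{\theta'}(W)}\,\pi(d\theta')}$$

is a probability density with respect to $\pi$. The divergence of the true posterior from this density is nonnegative. Using this and then Jensen's inequality,

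$$I(\theta;W)\ge-\mathbb E\log\int\sqrt{\frac{p_{\theta'}(W)}{p_\theta(W)}}\,\pi(d\theta')\ge-\int\log\Big(\int A(P_\theta,P_{\theta'})^T\pi(d\theta')\Big)\pi(d\theta).$$

Since $A(P_\theta,P_{\theta'})^T\le e^{-cT|\theta-\theta'|^2}$, the inner integral on the right is at most $CT^{-d/2}/\operatorname{vol}S$. Substitution into (11) completes the proof. ∎

### B. Proof of Theorem 2

We use three published results.

**(F1) Subanalytic geometry** [15], [16]. Call globally subanalytic sets *definable*. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact semialgebraic subsets of their domains. It is closed under first-order definitions, and it has the following properties.

- In a definable family, the number of connected components is uniformly bounded.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,1)$ is given near $0$ by a convergent Puiseux series.

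**(F2) Resolution of singularities** ([17], as stated in [13, Theorem 2.1]). Let $H_1,\dots,H_m$ be real-analytic near $0\in\mathbb R^n$ and not all identically zero. There is a proper analytic map $\sigma$ from a manifold onto a neighborhood of $0$ that is an isomorphism off their common zero set. Around each point of the manifold there are coordinates $y$ such that $H_i\circ\sigma=y^\alpha u_i$, where the $u_i$ are analytic and some $u_i(0)\ne0$. In these coordinates the Jacobian determinant of $\sigma$ is a monomial times a nonvanishing function.

**(F3) Complex semicontinuity** [11, Theorem 0.2(2)]. Let $f$ be a nonconstant holomorphic map near $z_0$, and let $0<s<s'$. If $|f-y_0|^{-2s'}$ is integrable near $z_0$, then there is a neighborhood $U$ of $z_0$ such that $\int_U|f-y|^{-2s}$ is bounded for $y$ near $y_0$.

This is the cited theorem applied to the plurisubharmonic functions $\log|f-y|$, which converge in $L^1_{\rm loc}$ as $y\to y_0$. It implies that $\lambda_{\mathbb C}(\cdot)$ is lower semicontinuous.

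**Lemma 2** *(An arc of hard parameters).* There are a rational $\lambda\ge0$, an integer $N\ge1$ and a curve $\gamma$, analytic near $t=0$, such that

$$V(\varepsilon)\le C\varepsilon^\lambda\log^{d-1}(e/\varepsilon)\qquad(0<\varepsilon\le1)\tag{12}$$

and, for all small $t>0$,

$$\gamma(t)\in\Theta,\qquad\operatorname{vol}S(\gamma(t),t^N)\ge ct^{N\lambda}.\tag{13}$$

*Proof.* After an affine change of variables, assume $\Theta\subseteq[0,1]^d$. We approximate volume by a definable quantity.

For a subset $E$ of the one-point space $[0,1]^0$, let $\beta_0(E)$ be $1$ if $E$ is nonempty and $0$ otherwise. For definable $E\subseteq[0,1]^n$, with slices $E_x$ in the first coordinate, set

$$\beta_n(E)=\sup\big\{b\cdot\operatorname{length}(J):\ b\ge0,\ J\subseteq[0,1]\text{ an interval},\ \beta_{n-1}(E_x)\ge b\text{ for all }x\in J\big\}.$$

In a definable family, $\beta_n(E)$ is a definable function of the parameters. We claim that, for $n\ge1$ and with $C$ depending only on the family,

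$$\beta_n(E)\le\operatorname{vol}E\le C\beta_n(E)\log^{n-1}\!\big(e/\beta_n(E)\big).\tag{14}$$

The right side is read as zero when $\beta_n(E)=0$.

The left inequality follows by induction from Fubini's theorem. For $n=1$, the right inequality holds because $E$ has boundedly many components. For $n\ge2$, write $\beta=\beta_n(E)$. For $b>0$, the set $\{x:\beta_{n-1}(E_x)\ge b\}$ has boundedly many components, each of length at most $\beta/b$. Group the slices by the dyadic size of $\beta_{n-1}(E_x)$ and apply the induction hypothesis:

$$\operatorname{vol}E\le C\sum_{j\ge0}2^{-j}(1+j)^{n-2}\min(1,2^j\beta)\le C\beta\log^{n-1}(e/\beta).$$

This proves (14).

The function $h(\varepsilon)=\sup_\theta\beta_d(S(\theta,\varepsilon))$ is definable and takes values in $(0,1]$. By (F1), it is asymptotic to a positive multiple of $\varepsilon^\lambda$ for some rational $\lambda\ge0$. Together with (14), this gives (12).

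Choose a definable $\theta(\varepsilon)\in\Theta$ with $\beta_d(S(\theta(\varepsilon),\varepsilon))\ge h(\varepsilon)/2$. Its coordinates are bounded Puiseux series. So for some $N$, the curve $\gamma(t)=\theta(t^N)$ extends analytically across $t=0$. The left inequality in (14) gives (13). ∎

The next lemma is a weighted form of the familiar comparison between real and complex thresholds [12].

**Lemma 3.** Let $F$ be a vector-valued real-analytic map near $0\in\mathbb R^n$, not identically zero. Let $t$ denote the last coordinate, and let $s,\eta>0$. If $|F|^{-2s}|t|^{-2\eta}$ is integrable near $0$ in $\mathbb C^n$, then $|F|^{-s}|t|^{-\eta}$ is integrable near $0$ in $\mathbb R^n$.

*Proof.* Apply (F2) to the functions $tF_i$, and take a chart centered at a point of $\sigma^{-1}(0)$. By unique factorization of analytic germs, $t\circ\sigma$ is a unit times a monomial $y^{\alpha'}$. Consequently $F\circ\sigma$ is a monomial $y^{\alpha''}$ times a vector that does not vanish at $0$. The Jacobian is a unit times a monomial $y^h$. These identities persist on a small closed complex polydisc.

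On that polydisc, a point with nonzero Jacobian is isolated in its fiber. By (F1), the number of such points in a fiber is uniformly bounded. The change of variables formula and the hypothesis therefore show that

$$\prod_j|y_j|^{2(h_j-\eta\alpha_j'-s\alpha_j'')}$$

is integrable on the polydisc. Hence $h_j-\eta\alpha_j'-s\alpha_j''>-1$ for every $j$. These are exactly the conditions for the pulled-back real integral to converge near the center of the chart. By properness, finitely many such neighborhoods cover the preimage of a neighborhood of $0$. ∎

*Proof of Theorem 2.* Take $\lambda$ from Lemma 2. By (13) and monotonicity, $V(\varepsilon)\ge c\varepsilon^\lambda$ for $0<\varepsilon\le1$. This, (12) and Theorem 1 give the regret bounds.

By (12), $|f-f(\theta)|^{-s}$ is integrable over $\Theta$ for every $\theta$ and every $0\le s<\lambda$. Hence $\lambda\le\lambda_{\mathbb R}$.

To prove $\lambda\ge\lambda_{\mathbb C}$, fix $0<s<s'<\lambda_{\mathbb C}$ and $0<\eta<1$. Put $F(z,t)=f(z)-f(\gamma(t))$. For every $\theta\in\Theta$, the function $|F(\cdot,0)|^{-2s'}$ is integrable near $\theta$ in $\mathbb C^d$. This follows from Definition 2 if $F(\theta,0)=0$, and from continuity otherwise.

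By (F3), the integral of $|F(\cdot,t)|^{-2s}$ over a fixed neighborhood of $\theta$ is bounded for small complex $t$. Since $\eta<1$, the function $|F|^{-2s}|t|^{-2\eta}$ is integrable near $(\theta,0)$ in $\mathbb C^{d+1}$. Lemma 3 and compactness of $\Theta$ now give, for some $\delta>0$,

$$\int_0^\delta t^{-\eta}\int_\Theta|F(\theta,t)|^{-s}\,d\theta\,dt<\infty .$$

By (13), the inner integral is at least $ct^{N(\lambda-s)}$ for small $t$. Therefore $N(\lambda-s)-\eta>-1$. Let $\eta\uparrow1$ and then $s\uparrow\lambda_{\mathbb C}$. ∎

### C. Proof of Theorem 3

Translate so that $\theta_0=0$ and $f(0)=0$.

*Item 1.* Let $\tau$ attain (7), and put $\rho=\varepsilon^\tau$ with $0<\varepsilon<1$. The image of $\Theta\cap B(0,\rho)$ lies in a box with sides $C\rho^{e_i}$. This box can be covered by $C\prod_i\max(1,\rho^{e_i}/\varepsilon)$ sets of diameter $\varepsilon$. By (3) and (4),

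$$V(\varepsilon)\ge c\rho^d\prod_i\min(1,\varepsilon\rho^{-e_i})=c\varepsilon^a .$$

Comparison with (12) gives $\lambda\le a$.

*Item 2.* Let $K=\{u\in\mathbb C^d:\frac12\le|u|\le1\}$ and $f_i^\rho(u)=\rho^{-e_i}f_i(\rho u)$. As $\rho\to0$, these functions converge to $g_i$ near $K$, together with their derivatives. Put $\delta_i=\varepsilon\rho^{-e_i}$, so that $\delta_1\le\dots\le\delta_m$ for $\rho\le1$. We claim that for all small $\rho$ and all $\varepsilon>0$,

$$\operatorname{vol}\{u\in K:|f_i^\rho(u)|\le\delta_i\text{ for all }i\}\le C\prod_{i=1}^m\min(1,\delta_i)^2 .\tag{15}$$

By compactness, it suffices to prove this near each $u_0\in K$. Let $j\in\{0,\dots,m\}$ be maximal with $g_1(u_0)=\dots=g_j(u_0)=0$. By nondegeneracy, $g_1,\dots,g_j$ can be completed by $d-j$ linear forms to a coordinate system at $u_0$.

Replace $g_1,\dots,g_j$ in this system by $f_1^\rho,\dots,f_j^\rho$. On a fixed small ball around $u_0$, and for all small $\rho$, the resulting map is bounded and injective, and its Jacobian is bounded away from zero. The part of the set in (15) inside this ball thus has volume at most $C\prod_{i\le j}\min(1,\delta_i)^2$.

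If $j<m$, we may also assume $|f_{j+1}^\rho|\ge c$ on the ball. Then this part is empty unless $\delta_{j+1}\ge c$. In that case the remaining factors in (15) are bounded below. This proves (15).

Fix a small $\rho_0$ and let $\varepsilon<\rho_0$. For $\rho=\varepsilon^\tau\in[\varepsilon,\rho_0]$, (15) shows that the part of $\{|f|\le\varepsilon\}$ in the shell $\rho K$ has volume at most

$$C\Big(\rho^d\prod_i\min(1,\varepsilon\rho^{-e_i})\Big)^2\le C\varepsilon^{2a}.$$

The complex ball of radius $\rho_0$ is covered by $O(\log(e/\varepsilon))$ such shells and the ball of radius $\varepsilon$. The latter has volume $C\varepsilon^{2d}\le C\varepsilon^{2a}$, because $a\le d$. Hence

$$\operatorname{vol}\{z\in\mathbb C^d:|z|\le\rho_0,\ |f(z)|\le\varepsilon\}\le C\varepsilon^{2a}\log(e/\varepsilon).$$

So $|f|^{-2s}$ is integrable near $0$ for every $s<a$, that is, $\lambda_{\mathbb C}(0)\ge a$. The assertion about small cubes follows from the lower semicontinuity in (F3), Theorem 2 and Item 1.

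*Item 3.* Here $f_i(\rho z)-f_i(\rho\theta)=\rho^{e_i}(f_i(z)-f_i(\theta))$. Thus $\lambda_{\mathbb C}(\rho\theta)=\lambda_{\mathbb C}(\theta)$ for all $\theta\in\Theta$ and $0<\rho\le1$. Letting $\rho\to0$ and using lower semicontinuity gives $\lambda_{\mathbb C}(\theta)\ge\lambda_{\mathbb C}(0)\ge a$. With Theorem 2 and Item 1, we obtain $a\le\lambda_{\mathbb C}\le\lambda\le a$. ∎
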